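# Sharp exponents for the coarse space of overlapping domain decomposition preconditioners in planar elliptic optimal control with local control and observation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the exponents that govern the coarse space size of two level overlapping Schwarz methods for Poisson optimal control when both the control and the observation act on subsets of a convex polygon. The problem is discretized by linear elements on a quasi-uniform mesh of size $h$, and the regularization parameter satisfies $h^4\le\alpha\le1$. For arbitrary measurable sets and generously overlapping subdomains of size $H$, we obtain a uniformly convergent method with $1+(H^4/\alpha)^{1/7}$ coarse functions per subdomain, up to logarithmic factors. The exponent improves to $1/8$ if the sets have no features thinner than $\alpha^{1/4}$. Polylogarithmically many functions suffice if their boundaries are transversal, and in particular if the observation is global. Neither $1/7$ nor $1/8$ can be lowered by any choice of local solvers and coarse space. The lower bounds assume that $h/\alpha^{1/4}$ and $H\log^2(e/\alpha)$ are small and that $\alpha\le H^4$.

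**Key words.** Overlapping domain decomposition, elliptic optimal control, limited observation, spectral coarse space, Hopf differential, lower bound.

## 1. Introduction

Let $\Omega\subset\mathbb R^2$ be a convex polygon, and let $\chi_c$ and $\chi_o$ be the characteristic functions of a control set $\Omega_c$ and an observation set $\Omega_o$. We study the problem

$$\min_{u\in L^2(\Omega_c)}\ \frac12\|y-y_d\|^2_{L^2(\Omega_o)}+\frac\alpha2\|u\|^2_{L^2(\Omega_c)}\tag{1}$$

subject to

$$-\Delta y=f+\chi_cu\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega.\tag{2}$$

Put $\varepsilon=\alpha^{1/2}$, and write the adjoint state as $\varepsilon q$. Eliminating the control gives

$$-\varepsilon\Delta y+\chi_cq=\varepsilon f,\qquad -\varepsilon\Delta q-\chi_oy=-\chi_oy_d,\qquad y|_{\partial\Omega}=q|_{\partial\Omega}=0.\tag{3}$$

Systems of this type also arise in semi-smooth Newton methods for control and state constraints. There the sets are active or inactive sets, and nothing is known about them in advance.

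Tan, Gong and Yan [16] introduced two level overlapping preconditioners for (3) with $\Omega_o=\Omega$. They proved robustness in $\alpha$ and $h$ of a positive definite preconditioner when $\Omega_c=\Omega$. For local controls they proposed a preconditioner built from local control problems, proved that it is nonsingular, and left its convergence open. For global control and observation, a robust analysis of the alternating Schwarz method is given in [8]. Robust block preconditioners for limited observation are constructed in [13, 14], with $H^2$-conforming states and global control. Antil, Kirk and Rakhimov [1] treat Newton systems with both kinds of constraints by BDDC. They observe that a richer coarse space reduces the sensitivity to $\alpha$, and they leave the convergence theory open.

We ask how rich the coarse space has to be. If (3) is regarded as a perturbation of the Laplacian with wave number $\alpha^{-1/4}$, one expects at least $(H^4/\alpha)^{1/4}$ functions per subdomain; compare the Helmholtz estimates in [12]. The true worst case is much smaller, but it is still a power of $\alpha$.

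We assume $h^4\le\alpha\le1$, so that the mesh resolves the boundary layer width $\alpha^{1/4}$. This includes the balanced choice $\alpha=h^4$ of [11]. Our method uses the exact local control problems of [16] with generous overlap. Theorem 4.7 shows that it contracts by any prescribed factor $\rho$ with $O\big(\nu\log^7(2+1/(\alpha H\rho))\big)$ coarse functions per subdomain, where $\nu$ is as follows.

| Control and observation sets | $\nu$ |
|---|---|
| arbitrary measurable | $1+(H^4/\alpha)^{1/7}$ |
| thick at a scale $s\le\alpha^{1/4}$ | $1+\min\{(H/s)^{1/2},(H^4/\alpha)^{1/7}\}$ |
| thick at the scale $\alpha^{1/4}$ | $1+(H^4/\alpha)^{1/8}$ |
| transversal boundaries, or $\Omega_o=\Omega$ | $1$ |

Corollary 5.3 shows that the exponents in the first three rows are optimal among all preconditioners that are the sum of an operator of range $O(H)$ and an operator of low rank. It assumes that $h/\alpha^{1/4}$ and $H\log^2(e/\alpha)$ are small and that $\alpha\le H^4$. The bounds match up to logarithms, except at the exponent $1/7$, where an arbitrarily small power is lost. In particular, no standard coarse space is robust for all pairs of sets.

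The upper bound depends on the dimension being two. The cost of a homogeneous solution in a region equals the flux of $\varepsilon(y\nabla q-q\nabla y)$ through its boundary. We control this flux through the product $\partial y\,\partial q$ of complex derivatives, a polarized form of the classical Hopf differential [10]. It is holomorphic away from the two sets. For a whole space of solutions it becomes a matrix field of rank one, and this allows us to remove its holomorphic part by a few linear conditions (Lemma 4.1). The lower bound comes from chains of small observed discs and thin controlled strips that transmit a signal with very little loss.

Several ingredients are borrowed. The form of the preconditioner is the restricted additive Schwarz method [5] with the optimal local spaces of Babuška and Lipton [2], combined as in [12, 15]. Lemma 4.3 is a known approximation property of harmonic functions [3, 7]; see [9] for recent work on the corresponding widths. The counting by traces in Lemma 4.6 is modeled on the dimension estimates of Colding and Minicozzi [6]. We have not tried to optimize the logarithms, and we report no numerical experiments.

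Section 2 describes the discretization and Section 3 the preconditioner. The size of its coarse space is estimated in Section 4, and the lower bounds are proved in Section 5.

We normalize $\operatorname{diam}\Omega\le1$ and put $\ell=\alpha^{1/4}$. The $H^j(D)$ norm is $\|\cdot\|_{j,D}$, and $D$ is omitted if $D=\Omega$. For a disc $B$, the concentric disc with $t$ times the radius is $tB$. The constants $c$, $C$ and those hidden in $\lesssim$ depend only on $\Omega$, the mesh regularity and the fixed parameters $\beta,\sigma,M,\gamma,C_0$ introduced below.

## 2. Finite element discretization and the domain decomposition

Let $\mathcal T_h$ be a shape-regular, quasi-uniform triangulation with maximal diameter $h\le\ell\le1$. Let $V_h\subset H_0^1(\Omega)$ be the space of continuous piecewise linear functions, and put $Z_h=V_h\times V_h$. With $a(v,w)=(\nabla v,\nabla w)$ and exact integration, define for $z=(y,q)$

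$$k(z,(\phi,\psi))=(\chi_oy,\phi)-\varepsilon a(q,\phi)-\varepsilon a(y,\psi)-(\chi_cq,\psi).$$

The discrete problem is $Kz=g$, where $K:Z_h\to Z_h'$ is induced by $k$. The cost of $z$ in a set $D$ is measured by

$$[z]_D^2=\int_D(\chi_oy^2+\chi_cq^2),\qquad [z]=[z]_\Omega .$$

We distinguish three cases.

* **(A)** $\chi_c$ and $\chi_o$ are arbitrary measurable functions with values in $[0,1]$. We put $s=0$.
* **(B)** They are characteristic functions of $s$-thick sets, where $0<s\le\ell$. A set $D$ is *$s$-thick* if $|D\cap B(x,s)|\ge\sigma s^2$ for all $x\in D$. Here $\sigma\in(0,1/2]$ is fixed.
* **(C)** They are characteristic functions of measurable sets with *transversal boundaries*. This means that, for every $r>0$, the points within distance $r$ of both $\Omega\cap\partial\Omega_c$ and $\Omega\cap\partial\Omega_o$ can be covered by $M$ discs of radius $Mr$.

Case (C) contains two polygons whose boundaries meet in finitely many points. It also contains the setting of [16], namely $\Omega_o=\Omega$ with any measurable $\Omega_c$. We define

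$$\nu=1+\min\{(H/s)^{1/2},(H^4/\alpha)^{1/7}\}\ \text{ in (A) and (B)},\qquad \nu=1\ \text{ in (C)},\tag{4}$$

where $H/0=\infty$.

Let $\Omega_1,\dots,\Omega_N$ be the elements of a shape-regular, quasi-uniform coarse triangulation of size $H$. Fix $\beta\in(0,1]$, put $\delta=\beta H$, and assume $h\le\delta/4$. Set

$$\omega_i(r)=\{x\in\Omega:\operatorname{dist}(x,\Omega_i)<r\}.$$

The overlapping subdomain $\hat\Omega_i$ is the union of the fine elements that meet $\omega_i(\delta)$. Let $Z_i$ consist of the functions in $Z_h$ that vanish outside $\hat\Omega_i$. Choose a smooth partition of unity $\{\theta_i\}$ on $\overline\Omega$ with $\theta_i=0$ on $\Omega\setminus\omega_i(\delta/4)$ and $|D^j\theta_i|\lesssim H^{-j}$ for $j\le2$.

We use two standard estimates [4] for the Ritz projection $R_h$ and the nodal interpolant $I_h$. For $v\in H^2\cap H_0^1(\Omega)$,

$$\|v\|_2\lesssim\|\Delta v\|_0,\qquad \|v-R_hv\|_0+h\|v-R_hv\|_1\lesssim h^2\|\Delta v\|_0.\tag{5}$$

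If $|D^j\theta|\lesssim\lambda^{-j}$ for $j\le2$, $v\in V_h$ and $T\in\mathcal T_h$, then

$$\|\theta v-I_h(\theta v)\|_{0,T}+h\|\nabla(\theta v-I_h(\theta v))\|_{0,T}\lesssim h^2\lambda^{-2}\big(\|v\|_{0,T}+\lambda\|\nabla v\|_{0,T}\big).\tag{6}$$

The next lemma is a quantitative form of the energy argument in [16, Section 5].

**Lemma 2.1.** *Let $W$ be a subspace of $V_h$, and let $g$ be a functional on $W\times W$ with dual $H^1$ norm $\|g\|$. There is a unique $z\in W\times W$ with $k(z,\cdot)=g$ on $W\times W$, and $\|z\|_1\lesssim\alpha^{-1}\|g\|$. If $g(\phi,\psi)=(\chi_ob_1,\phi)+(\chi_cb_2,\psi)$, then $[z]\le\|b\|_0$ and $\|z\|_1\lesssim\varepsilon^{-1}\|b\|_0$.*

*Proof.* Testing with $(y,-q)$ and with $(q,y)$ gives

$$[z]^2=g(y,-q),\qquad \varepsilon\|z\|_1\lesssim\|g\|+[z].$$

Insert $[z]^2\le\|g\|\|z\|_1$ in the general case and $[z]\le\|b\|_0$ in the special case. The estimates imply uniqueness, and hence existence. □

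## 3. Definition of the preconditioner

Let $K_i^{-1}g\in Z_i$ be the solution of $k(K_i^{-1}g,v)=g(v)$ for all $v\in Z_i$. These are the exact local solvers of [16]. The space of homogeneous local solutions is

$$X_i=\{z|_{\hat\Omega_i}:\ z\in Z_h,\ k(z,v)=0\ \ \forall v\in Z_i\}.$$

By Lemma 2.1, an element of $X_i$ is determined by its values at the nodes of $\partial\hat\Omega_i$. Hence

$$\dim X_i\lesssim H/h.\tag{7}$$

Given $\eta>0$, consider the symmetric eigenvalue problem

$$z\in X_i,\qquad (z,v)_{H^1(\omega_i(\delta/2))}=\mu^2(z,v)_{H^1(\hat\Omega_i)}\quad\forall v\in X_i.$$

Let $X_i^\eta$ be the span of the eigenfunctions with $\mu>\eta$. Let $W_0$ be spanned by both components of all functions $I_h(\theta_iz)$ with $z\in X_i^\eta$ and $1\le i\le N$. The coarse space is $Z_0=W_0\times W_0$, and $K_0^{-1}$ is the Galerkin solver on $Z_0$. It is well defined by Lemma 2.1. We set

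$$P_1g=\sum_{i=1}^NI_h(\theta_iK_i^{-1}g),\qquad P=P_1+K_0^{-1}(I-KP_1).\tag{8}$$

**Lemma 3.1.** *Let $0<\rho<1$ and $\eta=c\rho\alpha^2H$ with $c$ sufficiently small. Then $\|(I-PK)e\|_1\le\rho\|e\|_1$ for all $e\in Z_h$.*

*Proof.* The restriction $e_i$ of $e-K_i^{-1}Ke$ to $\hat\Omega_i$ belongs to $X_i$. By Lemma 2.1, $\|e_i\|_{1,\hat\Omega_i}\lesssim\alpha^{-1}\|e\|_{1,\hat\Omega_i}$. Let $v_i$ be the orthogonal projection of $e_i$ onto $X_i^\eta$. Then

$$\|e_i-v_i\|_{1,\omega_i(\delta/2)}\le\eta\|e_i\|_{1,\hat\Omega_i}.$$

We have $(I-P_1K)e=\sum_iI_h(\theta_ie_i)$. By (6) and the bounded overlap, the $H^1$ distance of this function from $Z_0$ is $\lesssim\eta H^{-1}\alpha^{-1}\|e\|_1$.

Finally, $I-PK=(I-K_0^{-1}K)(I-P_1K)$. The first factor vanishes on $Z_0$ and has norm $\lesssim\alpha^{-1}$. □

## 4. The size of the coarse space

### 4.1. Three auxiliary estimates

Let $Y$ be a real Euclidean space with orthonormal basis $z^1,\dots,z^n$. If $z\mapsto f_z$ is a linear map into a space of functions, put

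$$|f|_Y(x)=\Big(\sum_j|f_{z^j}(x)|^2\Big)^{1/2}.$$

This function does not depend on the basis, and it decreases pointwise when $Y$ is replaced by a subspace. We identify $\mathbb R^2$ with $\mathbb C$ and write $\partial,\bar\partial=\frac12(\partial_1\mp i\partial_2)$, so that $4\bar\partial\partial=\Delta$.

**Lemma 4.1.** *Let $B'\subset B$ be concentric discs whose radii, and the difference of whose radii, are comparable to $\lambda$. Let $f,g:Y\to H^1(B;\mathbb C)$ be real-linear. For every integer $J\ge1$ there is a subspace $Y'\subset Y$ of codimension $\lesssim J^5$ such that*

$$\int_{B'}|f|_{Y'}|g|_{Y'}\le C\lambda\int_B\big(|\bar\partial f|_Y|g|_Y+|f|_Y|\bar\partial g|_Y\big)+2^{-J}\int_B|f|_Y|g|_Y.$$

*Proof.* Denote the first integral on the right by $S$. Insert equally spaced discs $B=B_0\supset B_1\supset\dots\supset B_J=B'$. It suffices to find a subspace $Y_1$ of codimension $\lesssim J^4$ with

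$$\int_{B_1}|f|_{Y_1}|g|_{Y_1}\le C\lambda S+\tfrac12I,\qquad I=\int_{B_0}|f|_Y|g|_Y,\tag{9}$$

since this step can then be repeated $J$ times.

Identify $Y$ with $\mathbb R^n$, and regard $f$ and $g$ as $\mathbb C^n$-valued functions. Weighted integrals below are taken over the set where $|f||g|>0$. The real positive semidefinite matrix

$$\mathcal A=\int_{B_0}\frac{|g|}{|f|}\operatorname{Re}(ff^*)$$

has trace $I$. Let $Y_1$ be the orthogonal complement of its $j$ leading eigenvectors, with $Y_1=\{0\}$ if $j\ge n$. Let $\Pi$ be the orthogonal projection onto $Y_1$. Then $\|\Pi\mathcal A\Pi\|\le I/j$. Splitting a unit vector $e\in\mathbb C^n$ into real and imaginary parts, we obtain

$$\int_{B_0}\frac{|g|}{|f|}\,|e^T\Pi f|^2\le 2I/j.$$

Consider the matrix field $F=\Pi f\,(\Pi g)^T\in W^{1,1}(B_0)$. It has rank at most one, and its Frobenius norm is $\|F\|=|f|_{Y_1}|g|_{Y_1}$. For a bounded scalar function $w$, the Cauchy–Schwarz inequality applied to each column gives

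$$\Big\|\int_{B_0}wF\Big\|^2\le\frac{2I}{j}\int_{B_0}|w|^2\frac{|f|}{|g|}|\Pi g|^2\le\frac{2I^2}{j}\|w\|_\infty^2.\tag{10}$$

Choose $\theta\in C_c^\infty(B_0)$ with $0\le\theta\le1$ and $|\nabla\theta|\lesssim J/\lambda$, equal to one on the disc halfway between $B_1$ and $B_0$. For almost every $x\in B_1$, the Cauchy–Pompeiu formula reads

$$F(x)=\frac1\pi\int\frac{\theta(\xi)\,\bar\partial F(\xi)}{x-\xi}\,d\xi+\frac1\pi\int\frac{\bar\partial\theta(\xi)}{x-\xi}F(\xi)\,d\xi .$$

The first term has $L^1(B_1)$ norm $\lesssim\lambda S$. The kernel in the second term is $O(J^2/\lambda^2)$. By (10), that term has $L^1(B_1)$ norm $\lesssim J^2j^{-1/2}I$. Taking $j=\lceil CJ^4\rceil$ proves (9). □

**Lemma 4.2.** *If $0\le\chi\le1$ is measurable, $v\in H^2(\mathbb R^2)$ and $\tau>0$, then*

$$\int\chi|\nabla v|^2\le2\tau^{-2}\int\chi v^2+C\tau\|\nabla v\|_{L^2}\|D^2v\|_{L^2}.$$

*Proof.* First let $v\in C_c^\infty(\mathbb R)$. The function $\Psi(a,b)=b^2\arctan(a/(\tau b))$, extended by zero for $b=0$, is of class $C^1$. It satisfies

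$$\Psi_a=\frac{\tau b^3}{\tau^2b^2+a^2},\qquad |\Psi_b|\le4|b|.$$

Integrating the derivative of $\Psi(v,v')$ over $\mathbb R$, we find

$$\frac1{2\tau}\int_{\{|v|\le\tau|v'|\}}v'^2\le\int\Psi_a(v,v')\,v'\le4\int|v'||v''|.$$

On the complementary set, $v'^2\le\tau^{-2}v^2$. Hence

$$\int\chi v'^2\le\tau^{-2}\int\chi v^2+8\tau\int|v'||v''|.$$

Apply this on horizontal and vertical lines, and conclude by density. □

**Lemma 4.3.** *Let $B$ be a disc of radius $\lambda\lesssim1$, and let $0<\vartheta<1$. Consider the functions $v\in V_h$ with $a(v,\phi)=0$ for all $\phi\in V_h$ supported in $\overline{4B}$. On a subspace of codimension $\lesssim\log^3(2/\vartheta)$ they satisfy $\|v\|_{1,3B\cap\Omega}\le\vartheta\|v\|_{1,4B\cap\Omega}$.*

*Proof.* We recall the argument of [3, 7]. Extend $v$ by zero, take $J\approx\log(2/\vartheta)$, and put $t=\lambda/J$. If $h>ct$, then $3B$ meets $O(J^2)$ elements, and we require $v$ to vanish on them.

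Otherwise, take concentric discs $B'\subset B''\subset B'''$ between $3B$ and $4B$, with successive radii differing by $t/2$. Testing with $I_h(\theta^2v)$ for a suitable cutoff $\theta$ and using (6) gives

$$\|\nabla v\|_{0,B'}^2\lesssim t^{-2}\|v\|_{0,B''}^2+(h/t)\|\nabla v\|_{0,B''}^2.$$

Require $v$ to have mean zero on each square of a grid of width $ct$ that meets $B''$. These are $O(J^2)$ conditions. For small $c$, Poincaré's inequality then yields $\|\nabla v\|_{0,B'}\le\frac12\|\nabla v\|_{0,B'''}$. Repeat this $J$ times, and require in addition that $v$ have mean zero on $3B$. □

### 4.2. Local solutions on a small disc

Fix $i$ and write $X=X_i$, $\omega(r)=\omega_i(r)$ and $\|z\|_*=\|z\|_{1,\hat\Omega_i}$. With $\eta$ from Lemma 3.1, put

$$L=\log\Big(2+\frac1{\alpha H\rho}\Big),\qquad\eta_0=c_1\varepsilon\eta,\qquad J_0=\lceil2\log_2(1/\eta_0)\rceil,\qquad d=\frac{3\delta}{8J_0}.$$

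Then $J_0\approx L$ and $d\approx H/L$. In cases (A) and (B), set

$$\lambda=c_2\min\big\{d,\max\{(ds)^{1/2},d^{3/7}\alpha^{1/7}\}\big\},\qquad \tau=\max\{s,(\alpha/\lambda)^{1/3}\},\qquad\Lambda=1+\lambda/\tau.$$

In case (C), set $\lambda=c_2d$ and $\Lambda=1$. The small constants $c_1$ and $c_2$ are fixed below. In all cases,

$$\Lambda\lambda\le2c_2d,\qquad H/\lambda\lesssim L\nu,\qquad\log(1/\lambda)\lesssim L.\tag{11}$$

If $\lambda<h$, then (7) already gives $\dim X\lesssim L\nu$. We therefore assume $h\le\lambda$ until the end of Lemma 4.6.

Call a disc $B$ *admissible* if its radius lies in $[\lambda,10\lambda]$ and $4B\cap\Omega$ is either $4B$ or a half disc, contained in $\omega(\delta)$. In the half disc case we extend functions oddly, and $\chi_c,\chi_o$ evenly, across $\partial\Omega$. This preserves $H^2$ regularity of functions in $H^2\cap H_0^1(\Omega)$.

For $z=(y,q)\in X$, put

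$$E_B(z)^2=[z]_{4B\cap\Omega}^2+(\eta_0\lambda)^2\|z\|_*^2.$$

Define $\tilde z=(\tilde y,\tilde q)\in(H^2\cap H_0^1(\Omega))^2$ by

$$\varepsilon\Delta\tilde y=1_{4B}\chi_cq,\qquad-\varepsilon\Delta\tilde q=1_{4B}\chi_oy.\tag{12}$$

**Lemma 4.4.** *Let $B$ be admissible and put $t=\min\{\lambda,\ell\}$. There is a subspace $X_B\subset X$ of codimension $\lesssim L^3$ on which, with $E=E_B(z)$,*

$$\|z-R_h\tilde z\|_{1,3B}\lesssim\lambda^2E,\tag{13}$$

$$\|z-\tilde z\|_{0,3B}+t\|\nabla(z-\tilde z)\|_{0,3B}\lesssim t^2\varepsilon^{-1}E,\tag{14}$$

$$\|\tilde z\|_{0,3B}+\lambda\|\nabla\tilde z\|_{0,3B}+\lambda^2\|D^2\tilde z\|_{0,3B}\lesssim\lambda^2\varepsilon^{-1}E.\tag{15}$$

*Proof.* By (5), $\|\tilde z\|_2\lesssim E/\varepsilon$. Requiring $\tilde z$ and $\nabla\tilde z$ to have mean zero on $3B$ gives (15).

Both components of $z-R_h\tilde z$ are discrete harmonic in $4B\cap\Omega$. Their $H^1$ norms there are $\lesssim E/(\varepsilon\eta_0\lambda)$. Lemma 4.3 with $\vartheta=\varepsilon\eta_0\lambda^3$ gives (13).

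Finally, (14) follows from (13) and (5), because $h\le t$ and $\lambda^2\le t^2/\varepsilon$. □

Write $\mathcal N(v)=\|v\|_{0,B}+\lambda\|\nabla v\|_{0,B}$. By (14) and (15),

$$\mathcal N(y)+\mathcal N(q)\lesssim\lambda^2\varepsilon^{-1}E_B(z)\qquad\forall z\in X_B.\tag{16}$$

This bounds $\int_B|y||\nabla q|$ by a multiple of $\lambda^3\varepsilon^{-2}E_B^2$. The next lemma improves that estimate by the factor $\varepsilon/(\lambda\tau)$, and is the main step of the proof.

**Lemma 4.5.** *Assume (A) or (B), and let $\lambda\ge\ell$. Let $Y\subset X_B$ carry any inner product, and put $\mathcal E=\sum_jE_B(z^j)^2$ for an orthonormal basis of $Y$. There is a subspace $Y'\subset Y$ of codimension $\lesssim L^5$ such that*

$$\int_B\big(|y|_{Y'}|\nabla q|_{Y'}+|q|_{Y'}|\nabla y|_{Y'}\big)\lesssim\frac{\lambda^2}{\varepsilon\tau}\,\mathcal E.$$

*Proof.* Here $\tau\le\ell=t\le\lambda$.

*Step 1: gradients on the two sets.* Let $z\in X_B$ and $E=E_B(z)$. By (14),

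$$\int_{3B}(\chi_c\tilde q^2+\chi_o\tilde y^2)\lesssim E^2.\tag{17}$$

We claim that

$$\int_{2B}(\chi_c|\nabla\tilde q|^2+\chi_o|\nabla\tilde y|^2)\lesssim\tau^{-2}E^2.\tag{18}$$

Suppose that $\tau=(\alpha/\lambda)^{1/3}$. Multiply $\tilde q$ by a cutoff that equals one on $2B$ and is supported in $3B$. Lemma 4.2, together with (15) and (17), gives

$$\int_{2B}\chi_c|\nabla\tilde q|^2\lesssim(\tau^{-2}+\tau\lambda\varepsilon^{-2})E^2=2\tau^{-2}E^2.$$

Suppose instead that $\tau=s$. Cover $\Omega_c\cap2B$ by discs $D\subset3B$ of radius $s$, centered in that set and with bounded overlap. Since $|D\cap\Omega_c|\ge\sigma s^2$, affine functions satisfy $\|\nabla v\|_{0,D}\lesssim s^{-1}\|v\|_{0,D\cap\Omega_c}$. Approximating $\tilde q$ by an affine function, we get

$$\|\nabla\tilde q\|_{0,D}\lesssim s^{-1}\|\tilde q\|_{0,D\cap\Omega_c}+s\|D^2\tilde q\|_{0,D}.$$

Square and sum, and use (15), (17) and $s/\varepsilon\le1/s$. The same arguments apply to $\tilde y$, so (18) follows.

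*Step 2: the Hopf differential.* Apply Lemma 4.1 on $\frac32B\subset2B$ with $f=\partial\tilde y$, $g=\partial\tilde q$ and $J=\lceil\log_2(2/\varepsilon)\rceil$. By (12), (18) and the Cauchy–Schwarz inequality,

$$\int_{2B}\big(|\bar\partial f|_Y|g|_Y+|f|_Y|\bar\partial g|_Y\big)\lesssim\frac1\varepsilon\int_{2B}\big(\chi_c|q|_Y|\nabla\tilde q|_Y+\chi_o|y|_Y|\nabla\tilde y|_Y\big)\lesssim\frac{\mathcal E}{\varepsilon\tau}.$$

By (15), the last term in Lemma 4.1 is $\lesssim\lambda^2\mathcal E/\varepsilon$. We obtain a subspace $Y_1$ with

$$\int_{\frac32B}|\nabla\tilde y|_{Y_1}|\nabla\tilde q|_{Y_1}\lesssim\frac{\lambda}{\varepsilon\tau}\mathcal E.\tag{19}$$

*Step 3: the flux.* Apply Lemma 4.1 in $Y_1$, on $B\subset\frac32B$, with $f=\tilde y$, $g=\partial\tilde q$ and the same $J$. The integral of $|\bar\partial f||g|$ is bounded by (19). The integral of $|f||\bar\partial g|$ is $\lesssim\mathcal E/\varepsilon$, by (12) and (17). The last term is $\lesssim\lambda^3\mathcal E/\varepsilon$. Repeating this with $\tilde y$ and $\tilde q$ interchanged gives a subspace $Y'$ with

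$$\int_B\big(|\tilde y|_{Y'}|\nabla\tilde q|_{Y'}+|\tilde q|_{Y'}|\nabla\tilde y|_{Y'}\big)\lesssim\frac{\lambda^2}{\varepsilon\tau}\mathcal E.$$

By (14)–(16), replacing $\tilde z$ by $z$ changes the left side by at most $C(\lambda/\varepsilon+\lambda^2/(\varepsilon\ell))\mathcal E$. This is within the asserted bound. □

### 4.3. Decay across the overlap

**Lemma 4.6.** *Let $c_2$ be sufficiently small, and let $\delta/2\le r\le\delta-d$. On a subspace of $X$ of codimension $\lesssim L^6\nu$,*

$$[z]^2_{\omega(r)}\le\tfrac12\big([z]^2_{\omega(r+d)}+\eta_0^2\|z\|_*^2\big).$$

*Proof.* Equip $X$ with the inner product $\langle z,z\rangle=[z]^2_{\omega(r+d)}+\eta_0^2\|z\|_*^2$. Let $Y$ be the span of the eigenvectors of the form $[z]^2_{\omega(r)}$ with eigenvalue greater than $1/2$, and put $n=\dim Y$. The assertion holds on $Y^\perp$, so we have to show that $n\lesssim L^6\nu$.

*Step 1: choice of a cut.* For integers $1\le l\le d/(100\lambda)-1$, put $r_l=r+100l\lambda$ and

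$$S_l=\{x\in\overline\Omega:\ |\operatorname{dist}(x,\Omega_i)-r_l|\le\lambda\}.$$

Take a maximal $\lambda$-separated subset of $S_l$. Since $\Omega_i$ is convex, it has $O(H/\lambda)$ points. To each such point $x$ we assign a disc $B\supset B(x,2\lambda)$. If $\operatorname{dist}(x,\partial\Omega)\ge8\lambda$, take $B=B(x,2\lambda)$. Otherwise take the disc of radius $10\lambda$ centered at a nearest boundary point. Let $\mathcal B_l$ be the resulting family. Over all $l$, the sets $4B\cap\Omega$ have bounded overlap and lie in $\omega(r+d)$.

Discard $l$ if $S_l$ comes within distance $C\lambda$ of a corner of $\Omega$. In case (C), also discard $l$ if, for some $B\in\mathcal B_l$, the set $4B\cap\Omega$ meets both $\partial\Omega_c$ and $\partial\Omega_o$. Only $O(1)$ indices are discarded, because the distance to $\Omega_i$ is 1-Lipschitz. Thus $\gtrsim d/\lambda$ indices remain, and all their discs are admissible.

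There are $O(\lambda^{-2})$ discs in total, so $\sum_l\sum_{B\in\mathcal B_l}E_B(z)^2\lesssim\langle z,z\rangle$. Let $\mathcal E_B$ be the trace of $E_B^2$ on $Y$. Then one of the remaining indices satisfies

$$\sum_{B\in\mathcal B_l}\mathcal E_B\lesssim n\lambda/d.\tag{20}$$

We fix this $l$.

*Step 2: the energy identity.* Let $\theta$ be the characteristic function of $\{\operatorname{dist}(\cdot,\Omega_i)<r_l\}$, mollified at radius $\lambda$. Choose smooth functions $\zeta_B$, supported in $B$, with $0\le\zeta_B\le1$, $|\nabla\zeta_B|\lesssim1/\lambda$ and $\sum_B\zeta_B=1$ on $S_l$. Every element on which $\theta$ is not constant lies in the closure of a disc of $\mathcal B_l$.

Test the equation for $z\in X$ with $(I_h(\theta y),-I_h(\theta q))$. We have

$$a(q,\theta y)-a(y,\theta q)=\int_\Omega\nabla\theta\cdot(y\nabla q-q\nabla y),$$

and the interpolation errors are bounded by (6). Hence

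$$[z]^2_{\omega(r)}\le\sum_{B\in\mathcal B_l}\big(|\Phi_B(z)|+C\mathcal R_B(z)\big),\tag{21}$$

where

$$\Phi_B(z)=\varepsilon\int_\Omega\zeta_B\nabla\theta\cdot(y\nabla q-q\nabla y),$$

$$\mathcal R_B(z)=\frac{h^2}{\lambda^2}E_B(z)\big(\mathcal N(y)+\mathcal N(q)\big)+\frac{\varepsilon h}{\lambda^2}\big(\|\nabla q\|_{0,B}\,\mathcal N(y)+\|\nabla y\|_{0,B}\,\mathcal N(q)\big).$$

*Step 3: the contribution of one disc.* We claim that there is a subspace $Y_B\subset Y\cap X_B$, of codimension $\lesssim L^5$ in $Y$, such that every orthonormal family $\{z^j\}$ in $Y_B$ satisfies

$$\sum_j\big(|\Phi_B(z^j)|+\mathcal R_B(z^j)\big)\lesssim\Lambda\mathcal E_B.\tag{22}$$

Let $z\in X_B$ and $E=E_B(z)$. By (16) and $h\le\ell$,

$$\mathcal R_B(z)\lesssim(1+\lambda/\ell)E^2,\qquad|\Phi_B(z)|\lesssim\varepsilon\lambda^{-2}\mathcal N(y)\mathcal N(q)\lesssim(\lambda/\ell)^2E^2.$$

This proves (22) if $\lambda\le\ell$. If $\lambda\ge\ell$ and (A) or (B) holds, then $1+\lambda/\ell\le\Lambda$. Moreover,

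$$|\Phi_B(z)|\lesssim\varepsilon\lambda^{-1}\int_B(|y||\nabla q|+|q||\nabla y|),$$

so (22) follows from Lemma 4.5 applied to $Y\cap X_B$.

In case (C), one of the two weights is constant on $4B\cap\Omega$. By symmetry we may assume that it is $\chi_o$. The first term of $\mathcal R_B$ is always $\lesssim(h^2/\varepsilon)E^2\le E^2$.

* If $\chi_o=0$ there, then $\tilde q=0$, and (13) gives $\mathcal N(q)\lesssim E$. The remaining terms are $\lesssim\varepsilon\lambda^{-2}\mathcal N(y)\mathcal N(q)\lesssim E^2$.
* If $\chi_o=1$ there, then $\|y\|_{0,4B}\lesssim E$, and the inverse inequality gives $\mathcal N(y)\lesssim\lambda E/h$. With (16), this yields $\mathcal R_B\lesssim E^2$. An integration by parts gives
$$|\Phi_B(z)|=\varepsilon\Big|\int_\Omega y\big(2\zeta_B\nabla\theta\cdot\nabla q+q\operatorname{div}(\zeta_B\nabla\theta)\big)\Big|\lesssim\varepsilon\lambda^{-2}E\,\mathcal N(q)\lesssim E^2.$$

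This proves (22) in all cases.

*Step 4: counting.* The intersection of the spaces $Y_B$, $B\in\mathcal B_l$, has codimension $n_1\lesssim L^5H/\lambda\lesssim L^6\nu$ in $Y$. Sum (21) over an orthonormal basis of this intersection. By (22), (20) and (11),

$$\tfrac12(n-n_1)\le C\Lambda n\lambda/d\le2Cc_2n.$$

Here $C$ does not depend on $c_2$. Choosing $c_2\le1/(8C)$ gives $n\le2n_1$. □

**Theorem 4.7.** *Let $\Omega$ be a convex polygon, let $h^4\le\alpha\le1$ and $h\le\delta/4$, and assume (A), (B) or (C). For $0<\rho<1$, choose $\eta$ as in Lemma 3.1. Then the preconditioner (8) satisfies*

$$\|(I-PK)e\|_1\le\rho\|e\|_1\qquad\forall e\in Z_h,$$

*and, with $\nu$ given by (4),*

$$\dim X_i^\eta\le C\nu\log^7\Big(2+\frac1{\alpha H\rho}\Big),\qquad\dim Z_0\le4\sum_{i=1}^N\dim X_i^\eta.$$

*Proof.* Only the bound on $\dim X_i^\eta$ remains to be shown, and we may assume $h\le\lambda$. Apply Lemma 4.6 to the $J_0$ shells of width $d$ between $\omega(5\delta/8)$ and $\omega(\delta)$. On a subspace of codimension $\lesssim L^7\nu$ we obtain

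$$[z]^2_{\omega(5\delta/8)}\le(2^{-J_0}+\eta_0^2)\|z\|_*^2\le2\eta_0^2\|z\|_*^2.$$

Define $\tilde z$ as in (12), with $\omega(5\delta/8)$ in place of $4B$. On this subspace, $\|R_h\tilde z\|_1\lesssim\varepsilon^{-1}\eta_0\|z\|_*=c_1\eta\|z\|_*$.

The function $z-R_h\tilde z$ is discrete harmonic in $\omega(5\delta/8)$. Cover $\omega(\delta/2)$ by $O(1)$ discs of radius $\delta/64$ centered in it, and apply Lemma 4.3 with $\vartheta=c_1\eta$ to each. After $O(L^3)$ further conditions,

$$\|z\|_{1,\omega(\delta/2)}\le Cc_1\eta\|z\|_*.$$

Choose $c_1\le1/C$. The min-max principle completes the proof. □

**Remark 4.8.** Case (A) covers the semi-smooth Newton systems for box constraints on the control combined with a Moreau–Yosida penalty for state constraints, when the control is discretized variationally. Let $1/\vartheta$ be the penalty factor and $\mathcal S$ the active set of the state. The observation weight is then $1+\vartheta^{-1}1_{\mathcal S}$. After rescaling, it takes values in $[0,1]$ and $\alpha$ becomes $\alpha\vartheta/(1+\vartheta)$. Theorem 4.7 holds uniformly in both active sets as long as this number is at least $h^4$.

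## 5. Lower bounds for two level preconditioners

We call a linear map $P:Z_h'\to Z_h$ a *two level preconditioner of range $C_0H$ and coarse rank $n_0$* if

$$P=P_{\rm loc}+P_0,\qquad\operatorname{rank}P_0\le n_0,$$

and the nodal matrix of $P_{\rm loc}$ has no entries between nodes more than $C_0H$ apart. Both parts may depend on $\alpha$ and on the two sets in any way. For a suitable $C_0$, this class contains (8) and the preconditioners of [16].

Starting from zero, $m$ steps of the preconditioned Richardson, MINRES or GMRES method produce an element of

$$\mathcal K_m(g)=\operatorname{span}\{(PK)^jPg:0\le j<m\}.$$

We first construct a chain that carries an approximate solution over about $1/\mu$ periods. For small real $\mu$, put

$$G_\mu(x)=\operatorname{Re}\sum_{n\ge0}k_n^{-1}e^{k_n(ix_1-|x_2|)},\qquad k_n=(2n+1)\pi+i\mu.$$

By Poisson's summation formula,

$$-\Delta G_\mu=\sum_{j\in\mathbb Z}(-e^{-\mu})^j\delta_{(j,0)}.$$

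Moreover, $G_\mu(x_1+1,x_2)=-e^{-\mu}G_\mu(x)$ and $G_\mu(-x)=G_{-\mu}(x)$. For $x_2\ne0$, the function $G_\mu(x)$ is smooth in $(x,\mu)$. For $|x_2|\ge1/2$, it is $O(e^{-\mu x_1-\pi|x_2|})$, and so is its gradient.

For $t>0$ we have

$$G_0(\tfrac12,t)=0,\qquad\partial_1G_0(\tfrac12,t)=-\frac1{2\cosh\pi t}.$$

Hence $G_\mu$ vanishes on a smooth curve $x_1=\xi_\mu(x_2)$, $1\le x_2\le2$, with $\xi_\mu=\frac12+O(\mu)$ in $C^1$.

**Lemma 5.1.** *Fix an integer $n_*\ge2$, and let $\kappa>0$ be sufficiently small. Suppose that $\hat\varepsilon,\hat s,\mu,r>0$ satisfy*

$$\hat s=\kappa^2\mu,\qquad r=\kappa\hat\varepsilon\hat s^{-3/2},\qquad\mu\le\kappa,\qquad r\le\kappa,\qquad r^{n_*}\le\kappa\mu.\tag{23}$$

*Put*

$$D_o=B(0,r),\qquad D_c=\{1<x_2<2,\ |x_1-\xi_\mu(x_2)|<\hat s\},\qquad U^2=\hat\varepsilon^2/(\pi r^2).$$

*There are $y,q\in H^2_{\rm loc}(\mathbb R^2)$ that are multiplied by $-e^{-\mu}$ under the shift $x_1\mapsto x_1+1$, such that $y$ is harmonic outside the integer shifts of $\overline{D_c}$, $q$ is harmonic outside those of $\overline{D_o}$, and*

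$$\hat\varepsilon\|\Delta q\|_{0,D_o}=U,\qquad\|y+\hat\varepsilon\Delta q\|_{0,D_o}+\hat\varepsilon\|\Delta y\|_{0,D_c}+\|q\|_{0,D_c}\le C\kappa U.\tag{24}$$

*On $(0,1)\times\mathbb R$, the $H^2$ norms of $y$ and $q$ are at most $CU/\hat\varepsilon$. For $|x_2|\ge3$, both functions and their gradients are bounded by $C(U/\hat\varepsilon)e^{-\mu x_1-\pi|x_2|}$. The constants depend only on $n_*$.*

*Proof.* Note that $U^2=\hat s^3/(\pi\kappa^2)$. Let $q=G_\mu*(1_{D_o}/(\pi r^2))$. Then $-\hat\varepsilon\Delta q=\hat\varepsilon/(\pi r^2)$ on $D_o$, which gives the equality in (24). By the mean value property, $q=G_\mu$ on $D_c$. Hence $|q|\lesssim\hat s$ there, and

$$\|q\|_{0,D_c}\lesssim\hat s^{3/2}\lesssim\kappa U.$$

Next we choose a source for $y$. Put $\dot G(t)=\partial_\mu G_\mu(\frac12,t)|_{\mu=0}$. Termwise differentiation gives

$$\dot G(t)=\sum_{n\ge0}(-1)^n\Big(t+\frac1{(2n+1)\pi}\Big)\frac{e^{-(2n+1)\pi t}}{(2n+1)\pi}\sim\frac t\pi e^{-\pi t}\qquad(t\to\infty).$$

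Every spatial derivative of $G_0$, evaluated at $(\frac12,t)$, is $O(e^{-\pi t})$. All these functions are analytic for $t>0$. Therefore $\dot G$ is not a finite linear combination of those derivatives on $(1,2)$. Consequently there is a bounded function $\varphi$, depending only on $n_*$, with

$$\int_1^2\varphi(t)\,(D^jG_0)(\tfrac12,t)\,dt=0\quad(0\le j<n_*),\qquad-2\int_1^2\varphi\,\dot G\,dt=1.\tag{25}$$

Define

$$y=A\,F(\cdot\,;\mu,\hat s),\qquad F(x;\mu,\hat s)=\frac1{2\hat s}\int_{D_c}G_\mu(x-x')\varphi(x_2')\,dx',\qquad A=\frac{\hat\varepsilon}{\pi r^2\mu}.$$

Then

$$\hat\varepsilon\|\Delta y\|_{0,D_c}\lesssim\hat\varepsilon A\hat s^{-1/2}=U^2\mu^{-1}\hat s^{-1/2}\lesssim\kappa U.$$

For $|x|\le1/2$, the function $F$ is smooth in $(x,\mu,\hat s)$ up to $\hat s=0$. The first condition in (25) and the evenness of $G_0$ give $F(x;0,0)=O(|x|^{n_*})$. Since $G_\mu(\xi_\mu(t),t)=0$, the second condition gives

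$$F(0;\mu,0)=\int_1^2\varphi(t)\,(G_{-\mu}-G_\mu)(\xi_\mu(t),t)\,dt=\mu+O(\mu^2).$$

By Taylor's formula and (23), on $D_o$ we have

$$F=\mu+O(r^{n_*}+\mu r+\mu^2+\hat s)=\mu(1+O(\kappa)).$$

Thus $y=(1+O(\kappa))\,\hat\varepsilon/(\pi r^2)$ on $D_o$, which completes the proof of (24).

The $H^2$ bound follows from a Fourier series in $x_1$ and the Fourier transform in $x_2$, because $|k_n^2+\xi^2|\gtrsim1+n^2+\xi^2$ for real $\xi$. The decay follows from that of $G_\mu$, since both sources have $L^1$ norm $\lesssim U/\hat\varepsilon$ per period. □

Put $L_\alpha=\log(e/\alpha)$ and $\Theta=H^4/\alpha$.

**Theorem 5.2.** *Fix $0<\gamma<1/28$ and $C_0\ge1$. There is $c>0$ with the following property. Suppose that $m\ge1$ is an integer and*

$$\alpha\le H^4,\qquad h\le c\alpha^{1/4},\qquad mHL_\alpha\le c,\qquad H\Theta^{\gamma-2/7}\le s\le\alpha^{1/4}.\tag{26}$$

*Then there are disjoint $s$-thick open sets $\Omega_c$ and $\Omega_o$ such that, for every two level preconditioner of range $C_0H$ and coarse rank*

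$$n_0\le c\,m^{-5/2}L_\alpha^{-1}H^{-2}(H/s)^{1/2},\tag{27}$$

*there is $g\in Z_h'$ whose solution $z^*=K^{-1}g$ satisfies $[z^*]>0$ and*

$$[z^*-z_m]\ge c[z^*],\qquad\|z^*-z_m\|_1\ge c\sqrt\alpha\,\|z^*\|_1\qquad\forall z_m\in\mathcal K_m(g).$$

*Proof.* Let $n_*=\lceil1/\gamma\rceil$, and let $\kappa$ be a small constant to be fixed in Step 3.

*Step 1: scaling.* Put

$$D=(C_0+3)\kappa^{-4}mH,\qquad\lambda=\frac{(sD)^{1/2}}\kappa,\qquad\mu=\frac\lambda D,\qquad\hat s=\frac s\lambda,\qquad\hat\varepsilon=\frac\varepsilon{\lambda^2}.$$

Then $\hat s=\kappa^2\mu$, and $\mu\le\kappa$ because $s\le H$. Define $r$ by (23). The lower bound on $s$ gives

$$r=\kappa^{3/2}\varepsilon s^{-7/4}D^{-1/4}\le\kappa^{3/2}\Theta^{-7\gamma/4}(H/D)^{1/4},$$

$$\kappa\mu=(s/D)^{1/2}\ge\Theta^{-1/7}(H/D)^{1/2}.$$

Hence (23) holds. Since $s^2\le\varepsilon$, we also have $r\ge\kappa\hat s^{1/2}\ge\hat s$. After dilation by $\lambda$, the discs and strips of Lemma 5.1 are therefore $s$-thick. The dilated functions satisfy the corresponding estimates with $\varepsilon$ in place of $\hat\varepsilon$.

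*Step 2: many independent chains.* Let $b=C_\kappa L_\alpha$ with a large constant $C_\kappa$. Cut off the dilated functions of Lemma 5.1 smoothly, so that they are supported in the box $(0,5D)\times(-b\lambda,b\lambda)$ and are unchanged on $[D,4D]\times[-(b-1)\lambda,(b-1)\lambda]$. We use a product of cutoffs in $x_1$ and $x_2$, varying on the scales $D$ and $\lambda$.

Place disjoint translates of this box on a rectangular grid in a fixed square inside $\Omega$. By (26), with $c$ small in terms of $\kappa$, there is room for

$$n\ge c_\kappa(Db\lambda)^{-1}\ge c_\kappa'\,m^{-5/2}L_\alpha^{-1}H^{-2}(H/s)^{1/2}\cdot m\tag{28}$$

boxes. Let $\Omega_o$ and $\Omega_c$ be the unions of the discs and of the strips that lie entirely in these boxes. Let $\mathcal Z$ be the $n$-dimensional span of the cut off pairs $(y,q)$.

Let $\Sigma$ be the union of the two end parts of length $D$ of all boxes. Let $\mathcal F$ be the union of their middle parts, corresponding to $2D<x_1<3D$. Then $\operatorname{dist}(\Sigma,\mathcal F)\ge D$.

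Along one box, the factor $e^{-\mu x_1/\lambda}$ stays between $e^{-5}$ and $1$. The boxes are disjoint, so Lemma 5.1 gives

$$[z]+\varepsilon\|\Delta z\|_0\le C[z]_{\mathcal F}\qquad\forall z\in\mathcal Z.\tag{29}$$

For $z\in\mathcal Z$ we have $k(z,v)=(w,v)$, with the residual

$$w=(\chi_oy+\varepsilon\Delta q,\ \varepsilon\Delta y-\chi_cq).$$

Write $w=1_\Sigma w+w_1+w_2$. Here $w_1$ is the residual on the discs and strips outside $\Sigma$. Its first component is supported in $\Omega_o$ and its second in $\Omega_c$. The part $w_2$ comes from the cutoff in $x_2$. By (24) and the exponential decay, for $C_\kappa$ large enough,

$$\|w_1\|_0\le C\kappa[z]_{\mathcal F},\qquad\|w_2\|_0\le\kappa\alpha[z]_{\mathcal F}.\tag{30}$$

The constants $C$ in (29) and (30) do not depend on $\kappa$.

*Step 3: exact discrete solutions.* For $z\in\mathcal Z$, put $g=(1_\Sigma w,\cdot)$ and $z^*=K^{-1}g$. Then

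$$k(z^*-R_hz,v)=-(w_1+w_2+w_3,v)\qquad\forall v\in Z_h,$$

where

$$w_3=\big(\chi_o(R_hy-y),\ -\chi_c(R_hq-q)\big).$$

By (5) and (29), $\|w_3\|_0\le\|z-R_hz\|_0\lesssim(h^2/\varepsilon)[z]_{\mathcal F}$. Apply the second part of Lemma 2.1 to $w_1+w_3$ and the first part to $w_2$. We obtain

$$[z^*-z]\le C(\kappa+h^2/\varepsilon)[z]_{\mathcal F},\qquad\|z^*\|_1\lesssim\varepsilon^{-1}[z]_{\mathcal F}.$$

Fix $\kappa$, and then $c$, so small that

$$[z^*-z]\le\tfrac12[z]_{\mathcal F}.\tag{31}$$

*Step 4: counting.* The space

$$\mathcal W=\sum_{j<m}(P_{\rm loc}K)^j\operatorname{range}P_0$$

has dimension at most $mn_0$ and does not depend on $g$. By induction on $j$, the vector $(PK)^jPg$ differs from $(P_{\rm loc}K)^jP_{\rm loc}g$ by an element of $\mathcal W$ for all $j<m$. The latter function is supported within distance $m(C_0H+h)+h<D$ of $\Sigma$. Hence every $z_m\in\mathcal K_m(g)$ coincides on $\mathcal F$ with an element of $\mathcal W$.

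By (27) and (28), $mn_0<n$ if $c$ is small. So there is a nonzero $z\in\mathcal Z$ that is orthogonal to $\mathcal W$ in the semi-inner product of $[\cdot]_{\mathcal F}$. For this $z$ we have $[z-z_m]_{\mathcal F}\ge[z]_{\mathcal F}>0$. By (31),

$$\|z^*-z_m\|_1\ge[z^*-z_m]\ge\tfrac12[z]_{\mathcal F}.$$

Since $\frac12[z]_{\mathcal F}\le[z^*]\lesssim[z]_{\mathcal F}$ and $\|z^*\|_1\lesssim\varepsilon^{-1}[z]_{\mathcal F}$, both assertions follow. □

A standard coarse space has rank $O(H^{-2})$. Given any $m$, take $H\approx c/(mL_\alpha)$ and $s=\alpha^{1/4}$, and let $\alpha$ tend to zero with $h\le c\alpha^{1/4}$. Then (27) eventually holds. Thus, with such a coarse space, no fixed number of iterations suffices for all $\alpha$, $H$ and all pairs of sets, whichever local solvers are used.

We can now compare the two bounds. Fix $C_0$ so large that (8) has range $C_0H$. Let $\mathfrak n(s)$ be the least number with the following property: for every pair of $s$-thick sets, some two level preconditioner of range $C_0H$ and coarse rank at most $\mathfrak n(s)H^{-2}$ satisfies $\|I-PK\|\le1/2$ in the $H^1$ operator norm. Define $\mathfrak n(0)$ in the same way for all pairs of measurable sets.

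**Corollary 5.3.** *Fix $0<\gamma<1/28$. Suppose that $\alpha\le H^4$, $h\le c\alpha^{1/4}$ and $HL_\alpha^2\le c$, with $c$ sufficiently small. Then*

$$cL_\alpha^{-7/2}\Big(\frac{H^4}\alpha\Big)^{1/7-\gamma/2}\le\mathfrak n(0)\le CL_\alpha^7\Big(\frac{H^4}\alpha\Big)^{1/7}.$$

*For $H(H^4/\alpha)^{\gamma-2/7}\le s\le\alpha^{1/4}$,*

$$cL_\alpha^{-7/2}\Big(\frac Hs\Big)^{1/2}\le\mathfrak n(s)\le CL_\alpha^7\Big(\frac Hs\Big)^{1/2}.$$

*In particular, $\mathfrak n(\alpha^{1/4})$ equals $(H^4/\alpha)^{1/8}$ up to logarithmic factors.*

*Proof.* The upper bounds follow from Theorem 4.7 with $\rho=1/2$, since $\alpha\le H^4$ gives $L\lesssim L_\alpha$.

If $\|I-PK\|\le1/2$, the Richardson iterates satisfy $\|z^*-z_m\|_1\le2^{-m}\|z^*\|_1$. Choose $m\approx L_\alpha$ so that $2^{-m}$ is smaller than the factor $c\sqrt\alpha$ in Theorem 5.2. For the sets of that theorem, (27) must then fail. This gives the lower bound for $\mathfrak n(s)$. Taking $s=H\Theta^{\gamma-2/7}$ gives the lower bound for $\mathfrak n(0)$. □

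## References

[1] Antil, H., Kirk, K.L.A. and Rakhimov, U., A function-space framework for BDDC preconditioning in control- and state-constrained sparse optimal control. arXiv:2609.09541, 2026.

[2] Babuška, I. and Lipton, R., Optimal local approximation spaces for generalized finite element methods with application to multiscale problems. Multiscale Model. Simul., 9(2011), pp. 373-406.

[3] Bebendorf, M. and Hackbusch, W., Existence of $\mathcal H$-matrix approximants to the inverse FE-matrix of elliptic operators with $L^\infty$-coefficients. Numer. Math., 95(2003), pp. 1-28.

[4] Brenner, S.C. and Scott, L.R., The Mathematical Theory of Finite Element Methods, 3rd ed., Springer, New York, 2008.

[5] Cai, X.C. and Sarkis, M., A restricted additive Schwarz preconditioner for general sparse linear systems. SIAM J. Sci. Comput., 21(1999), pp. 792-797.

[6] Colding, T.H. and Minicozzi, W.P., Weyl type bounds for harmonic functions. Invent. Math., 131(1998), pp. 257-298.

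[7] Faustmann, M., Melenk, J.M. and Praetorius, D., $\mathcal H$-matrix approximability of the inverses of FEM matrices. Numer. Math., 131(2015), pp. 615-642.

[8] Gong, W., Kwok, F. and Tan, Z., Convergence analysis of the Schwarz alternating method for unconstrained elliptic optimal control problems. arXiv:2201.00974, 2022.

[9] Hauck, M., Ma, C. and Peterseim, D., Local approximation of $A$-harmonic functions and the super-localization conjecture. arXiv:2610.25230, 2026.

[10] Hélein, F., Harmonic Maps, Conservation Laws and Moving Frames, 2nd ed., Cambridge University Press, 2002.

[11] Langer, U., Löscher, R., Steinbach, O. and Yang, H., Robust finite element discretization and solvers for distributed elliptic optimal control problems. arXiv:2207.04664, 2022.

[12] Ma, C., Alber, C., Scheichl, R. and Zhang, Y., Two-level restricted additive Schwarz preconditioner based on multiscale spectral generalized FEM for heterogeneous Helmholtz problems. arXiv:2409.06533, 2024.

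[13] Mardal, K.-A., Nielsen, B.F. and Nordaas, M., Robust preconditioners for PDE-constrained optimization with limited observations. BIT Numer. Math., 57(2017), pp. 405-431.

[14] Mardal, K.-A., Sogn, J. and Takacs, S., Robust preconditioning and error estimates for optimal control of the convection-diffusion-reaction equation with limited observation in isogeometric analysis. arXiv:2012.13003, 2020.

[15] Strehlow, A., Ma, C. and Scheichl, R., Fast-convergent two-level restricted additive Schwarz methods based on optimal local approximation spaces. arXiv:2408.16282, 2024.

[16] Tan, Z., Gong, W. and Yan, N., Overlapping domain decomposition preconditioners for unconstrained elliptic optimal control problems. Int. J. Numer. Anal. Model., 14(2017), no. 4-5, pp. 550-570.
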